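\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\gap{\mathcal E}
\def\cost{\mathcal T}
\def\one{\mathbf 1}

\title{The Complexity of Stochastic Convex Optimization with Inexact and Dual Oracles, with an Application to Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In some risk minimization problems a subgradient of a sampled loss is expensive, while the gradient of its Fenchel--Legendre conjugate (the dual oracle) is cheap. Entropy-regularized Wasserstein barycenters are an example, and for them Dvinskikh argued that the Sample Average Approximation (SAA) can outperform the Stochastic Approximation (SA). We determine the worst-case complexity of the dual oracle model. For losses in dimension $n$ that are $M$-Lipschitz and $\gamma$-strongly convex in the Euclidean norm, and for large $m=M^2/(\gamma\e)$, expected accuracy $\e$ takes
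\[
\min\{m^{3/2},\ n^{1/4}m^{5/4},\ nm\}
\]
dual calls, up to logarithmic factors. The lower bound holds for all randomized methods. The upper bound is attained by a method that never returns to an earlier sample.

The middle regime comes from a result on general non-smooth convex Lipschitz losses over a set of radius $R$: most samples need only a $\delta$-subgradient with $\delta$ of order $\max\{\e,MR/\sqrt n\}$. This threshold is sharp on the Euclidean ball. These results count oracle costs only. For barycenters on $n$ points with costs in $[0,1]$ we count all operations, in exact unit-cost real arithmetic, and obtain $\widetilde O(n^{3/2+\alpha}/\e^2+n^{c(\alpha)}/\e)$ for every fixed $\alpha>0$. At high precision this is polynomially less than one pass over the cost matrix per measure.
\end{abstract}

\section{Introduction}

We study stochastic convex problems in which every sampled loss is itself the value of an optimization problem. The guiding example is the population Wasserstein barycenter (WB) of a random measure $q$ in the probability simplex $\Delta_n$,
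\begin{equation}\label{eq:wb}
\min_{p\in\Delta_n}\E_q W(p,q),\qquad
W(p,q)=\min\{\la C,\pi\ra:\ \pi\in\R_+^{n\times n},\ \pi\one=p,\ \pi^\top\one=q\}.
\end{equation}
A subgradient of $W(\cdot,q)$ is a dual solution of an optimal transport (OT) problem. For the entropy-regularized distance $W_\gamma$ the gradient still has to be found iteratively. However, the conjugate of $W_\gamma(\cdot,q)$ and its gradient have explicit formulas, which cost as much as one Sinkhorn step \cite{CP}.

\medskip
\textbf{Background on the SA and the SAA.}
Problem \eqref{eq:wb} is an instance of
\begin{equation}\label{eq:risk}
\min_{x\in X\subset\R^n}F(x)\triangleq\E f(x,\xi),
\end{equation}
with $f(\cdot,\xi)$ convex and $M$-Lipschitz. The SA processes the samples one after another. The SAA stores them and minimizes a (penalized) empirical risk. To reach accuracy $\e$, both need $O(M^2R^2/\e^2)$ samples on a set of radius $R$. For $\gamma$-strongly convex losses both need $\widetilde O(m)$ samples \cite{NJLS,SSSS}, where
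\[
m\triangleq\frac{M^2}{\gamma\e}.
\]
See \cite{survey} for a recent survey. The comparison is therefore decided by the work spent on each sample.

Nemirovski et al.\ \cite{NJLS} made the case for the SA. Dvinskikh \cite{Dv} derived bounds for regularized barycenters in which the order can be reversed: the SA solves a transport problem for every measure, whereas the SAA solver works directly with the cheap dual functions. That is a comparison of two upper bounds, and it leaves two questions open. How precisely must each sample be processed? What is the least number of dual evaluations needed by any method? We answer both for general Lipschitz losses, the second in the strongly convex case.

\subsection{Contribution and Related Work}

\textbf{Precision per sample.}
The usual analysis of the SA asks for an $\e$-subgradient of every sampled loss. Theorem~\ref{th:ml} shows that precision of order $\max\{\e,MR/\sqrt n\}$ suffices for most samples, and that each further halving of the error is needed for only half as many. Suppose that a $\delta$-subgradient costs $\cost(\delta)$, where $\cost(\delta)\le\cost(\delta/2)\le2\cost(\delta)$. Together with Theorem~\ref{th:prec}, this shows that the optimal total oracle cost on the Euclidean ball is
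\[
\widetilde\Theta\Big(\frac{M^2R^2}{\e^2}\,\cost\big(\max\{\e,MR/\sqrt n\}\big)\Big).
\]

Our method is a form of multilevel Monte Carlo \cite{Giles}. The multilevel gradient methods we know of \cite{DMG,HCH,Asi,PJ} use that gradient estimates at consecutive levels are close in norm. This fails for $\delta$-subgradients of non-smooth functions, which can be at distance of order $M$ from each other however small $\delta$ is. If approximate function values are available, one can instead combine multilevel estimates with a zeroth-order method such as \cite{AFHKR}, at the price of a large power of $n$.

\textbf{The SA and the SAA with a dual oracle.}
For Lipschitz, strongly convex losses in the Euclidean norm, Theorems~\ref{th:dualup} and~\ref{th:duallow} show that the number of dual calls is
\[
\widetilde\Theta\big(\min\{m^{3/2},\,n^{1/4}m^{5/4},\,nm\}\big).
\]
The upper bounds $m^{3/2}$ and $nm$ follow by combining standard methods. To our knowledge the middle bound, which is the smallest for $n<m<n^3$, and the lower bound are new. Since the optimal method makes one pass over the data, a cheap dual oracle alone does not give the SAA a polynomial worst-case advantage. The closest tight results concern gradient and proximal oracles \cite{ABRW,WS}, and dual methods for decentralized problems \cite{Scaman}.

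\textbf{Wasserstein barycenters.}
Stochastic mirror descent with the nearly linear time OT solver of \cite{Brand} solves \eqref{eq:wb} in $\widetilde O(n^2\|C\|_\infty^2/\e^2)$ operations. Theorem~\ref{th:wb} lowers the coefficient of $\e^{-2}$ from $n^2$ to $n^{3/2+\alpha}$. It counts exact real operations and is not a bound on bit complexity. The improvement takes effect when $\e/\|C\|_\infty$ is below a fixed power of $1/n$ that depends on $\alpha$.

\textbf{Techniques.}
We use accuracy certificates \cite{NOR,LNS} as control variates, in the role played by the snapshot gradient in \cite{JZ}. The key observation is that two certificates are close when tested against near-optimal points, even if they are far apart in norm. The iterates are centroids of exponential weights \cite{HAK} with a correction term in the spirit of \cite{EK}. The strongly log-concave prior, which turns $n$ into $\sqrt n$, is borrowed from convex body chasing \cite{BKLLS}. We derive concentration from regret as in \cite{RS}, and covers from mistake bounds as in \cite{Zhang}. The lower bound uses the behaviour of Wishart matrices under adaptive queries \cite{BHSW} and is related to rank testing \cite{SWYZ}. The OT routine is a variant of the area-convexity method \cite{Sherman,JST,AJJST}.

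\subsection{Preliminaries}

\textbf{Notation.}
The set $X\subset\R^n$ is compact, convex and known to the method. We write $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, $|\cdot|$ for the Euclidean norm, $x^*$ for a minimizer of $F$, and $\gap(x)=F(x)-F(x^*)$. The symbols $\widetilde O,\widetilde\Theta$ hide logarithmic factors, and $c,c_0,c_1,\dots$ are positive absolute constants. Products $\odot$, quotients, squares, $\exp$ and $\log$ of arrays are taken entrywise. A function $d$ is $\gamma$-strongly convex if
\[
d(tx+(1-t)y)\le td(x)+(1-t)d(y)-\tfrac\gamma2t(1-t)\|x-y\|^2,\qquad t\in[0,1].
\]

\begin{definition}[Inexact oracle]
For each $\delta>0$, the oracle is a fixed measurable map $g_\delta(x,\xi)$ with $\|g_\delta(x,\xi)\|_*\le M$ and
\[
f(y,\xi)\ge f(x,\xi)+\la g_\delta(x,\xi),y-x\ra-\delta\qquad\text{for all }y\in X.
\]
We call its answer a $\delta$-subgradient, and $\delta$ the precision of the call.
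\end{definition}

\begin{definition}[Dual oracle]
Given $u\in\R^n$ and a sample $\xi$ with strongly convex loss, the oracle returns $f^*(u,\xi)=\max_{x\in X}\{\la u,x\ra-f(x,\xi)\}$ and the maximizer $\nabla f^*(u,\xi)$.
\end{definition}

A \emph{method} may draw any number of independent samples and sees them only through the oracle. It may be randomized, and it may query the samples adaptively in any order. This covers the SA and every oracle-based solver for the SAA. A method is \emph{one-pass} if it never returns to a sample after querying a later one; its memory is not restricted. It has \emph{accuracy $\e$} if its output $\hat x\in X$ satisfies $\E\gap(\hat x)\le\e$ on every problem in the class. Numbers of calls are counted in the worst case.

\subsection{Paper organization}
Section~\ref{sec:convex} treats convex losses with the inexact oracle. Section~\ref{sec:strong} treats strongly convex losses with the dual oracle and compares the SA with the SAA. Section~\ref{sec:wb} applies the method to barycenters.

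\section{Non-Strongly Convex Optimization Problem}\label{sec:convex}

Let $f(\cdot,\xi)$ be convex and $M$-Lipschitz in a norm $\|\cdot\|$. Let $d:X\to[0,R^2]$ be continuous and $1$-strongly convex in this norm. In the algorithm, the lemmas and the proofs we rescale so that $M=R=1$. Then $X$ has diameter at most $\sqrt8<3$.

We use the regret bound of dual averaging \cite{NesDA}. If $y_t$ minimizes $d(y)+\lambda\sum_{s<t}\la w_s,y\ra$ over $X$, then for all $x\in X$
\begin{equation}\label{eq:da}
\sum_{t=1}^T\la w_t,y_t-x\ra\le\frac1\lambda+\frac\lambda2\sum_{t=1}^T\|w_t\|_*^2 .
\end{equation}

\subsection{Preliminaries on Regret and Deviations}

An affine function has \emph{slope at most $G$} if its gradient has dual norm at most $G$. Given such functions $a_1,\dots,a_T$ and $\eta\in(0,1]$, put $\beta=c_0\eta\sqrt n/G$ and
\begin{equation}\label{eq:centroid}
V_t(x)=n\,d(x)+\beta\sum_{s<t}\big(a_s(x)+\eta|a_s(x)|\big),\qquad
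x_t=\frac{\int_X xe^{-V_t(x)}dx}{\int_X e^{-V_t(x)}dx}.
\end{equation}
The integrals are taken in the affine hull of $X$.

\begin{lemma}\label{lm:regret}
If $c_0$ is small enough, then for all $x\in X$
\[
\sum_{t=1}^T\big(a_t(x_t)-a_t(x)\big)\le\eta\sum_{t=1}^T|a_t(x)|+\mathcal R,\qquad
\mathcal R=O\Big(\frac{G\sqrt n\log(2T)}{\eta}\Big).
\]
\end{lemma}

\begin{proof}
Let $Z_t=\int_Xe^{-V_t}$, and let $Y$ be the value of $a_t$ at a random point with density $e^{-V_t}/Z_t$. Then $Y$ is log-concave and $\E Y=a_t(x_t)$. Let $\sigma^2$ be its variance. Since $V_t$ is $n$-strongly convex, for $\lambda>0$
\begin{align*}
-V_t(x)-V_t(y)+\lambda\big(a_t(x)-a_t(y)\big)
&\le-2V_t\big(\tfrac{x+y}2\big)-\tfrac n4\|x-y\|^2+\lambda G\|x-y\|\\
&\le-2V_t\big(\tfrac{x+y}2\big)+\lambda^2G^2/n .
\end{align*}
The Pr\'ekopa--Leindler inequality gives $\E e^{\lambda Y}\,\E e^{-\lambda Y}\le e^{\lambda^2G^2/n}$. Letting $\lambda\to0$ we obtain $\sigma\le G/\sqrt n$, that is, $\beta\sigma\le c_0\eta$.

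By Borell's lemma \cite[Chapter 2]{BGVV}, a log-concave variable with $\sigma>0$ satisfies $\E\exp(c_1|Y-\E Y|/\sigma)\le2$ and $\E|Y-\E Y|\ge c_1\sigma$. The second inequality implies $\E|Y|\ge c_1\sigma/2$. The variable $Y_\eta=Y+\eta|Y|$ obeys $|Y_\eta-\E Y_\eta|\le2|Y-\E Y|+2\sigma$, so it is sub-exponential at scale $\sigma$. Hence, for small $c_0$,
\[
\log\frac{Z_{t+1}}{Z_t}=\log\E e^{-\beta Y_\eta}
\le-\beta\,\E Y-\frac{c_1\beta\eta\sigma}2+c_2\beta^2\sigma^2\le-\beta a_t(x_t).
\]
This also holds when $\sigma=0$.

Now restrict the integral $Z_{T+1}$ to $(1-\frac1T)x+\frac1TX$. This set has at least $T^{-n}$ times the volume of $X$, and its points are within $3/T$ of $x$. As $0\le d\le1$,
\[
\log\frac{Z_{T+1}}{Z_1}\ge-n\log T-n-6\beta G-\beta\sum_t\big(a_t(x)+\eta|a_t(x)|\big).
\]
The two estimates give the claim with $\mathcal R=6G+n(1+\log T)/\beta$.
\end{proof}

The next lemma is a uniform deviation bound with relative error $\eta$. A net argument alone would give $n$ in place of $\sqrt n$.

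\begin{lemma}\label{lm:dev}
Let $a_1,\dots,a_T$ be bounded random affine functions on $X$ with slopes at most $G$, adapted to a filtration $(\mathcal F_t)$. Put $\bar a_t=\E[a_t\mid\mathcal F_{t-1}]$ and $A(x)=\sum_t\E[\,|a_t(x)|\mid\mathcal F_{t-1}]$. For $\eta\in(0,1]$ let
\[
U=\sup_{x\in X}\Big\{\sum_t(a_t-\bar a_t)(x)+\eta\sum_t|a_t(x)|-19\eta A(x)\Big\}.
\]
Then $\E U=O\big(G\sqrt n\log(2nT)/\eta\big)$.
\end{lemma}

\begin{proof}
Assume $G=1$. We first prove
\begin{equation}\label{eq:abs}
\E\sup_{x\in X}\Big\{\sum_t|a_t(x)|-9A(x)\Big\}=O\big(\sqrt n\log(2nT)\big).
\end{equation}
Given $\mathcal F_T$, draw independent $a'_1,\dots,a'_T$, where $a_t'$ has the conditional law of $a_t$ given $\mathcal F_{t-1}$. By Jensen's inequality it suffices to prove \eqref{eq:abs} with $\sum_t|a_t'(x)|$ in place of $A(x)$. In the filtration enlarged by the $a_t'$, the functions $a_t$ and $a_t'$ are i.i.d.\ given the past.

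For $\tau>0$ define
\[
S_\tau(x)=\#\{t:|a_t(x)|>3\tau\}-3\,\#\{t:|a'_t(x)|>\tau\}.
\]
For a predictable sequence $(y_t)$ in $X$, let $I_t$ and $I_t'$ be the indicators of $|a_t(y_t)|>2\tau$ and $|a'_t(y_t)|>2\tau$. Since $e^{1/2}-1\le1-e^{-3/2}$, we have $\E\exp\big(\frac12\sum_t(I_t-3I'_t)\big)\le1$. Therefore the expected maximum of $\sum_t(I_t-3I_t')$ over a family of $Q$ predictable sequences is at most $2\log Q$.

Suppose that for every $x$ some sequence in the family satisfies
\begin{equation}\label{eq:cover}
|a_t(y_t)-a_t(x)|\le\tau\quad\text{and}\quad|a'_t(y_t)-a'_t(x)|\le\tau
\end{equation}
for all but $k$ values of $t$. Then $\E\sup_xS_\tau(x)\le2\log Q+4k$. We use two such families.

The first consists of the constant sequences at the points of a $\tau$-net of $X$. It has $k=0$ and $Q\le(1+6/\tau)^n$.

The second consists of all runs of dual averaging with $\lambda=\tau$ that make an update in at most $k=\lfloor2/\tau^2\rfloor$ prescribed rounds, each time with a prescribed one of the four vectors $\pm\nabla a_t,\pm\nabla a_t'$. Here $Q\le(4T+1)^k$. Given $x$, consider the run that updates exactly when \eqref{eq:cover} fails, using a vector $w$ with $\la w,y_t-x\ra>\tau$. If it makes $k'$ updates, then $k'\tau\le1/\tau+k'\tau/2$ by \eqref{eq:da}. Thus $k'\le k$, and this run coincides with a member of the family.

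Finally, $\sum_t|a_t(x)|-9\sum_t|a_t'(x)|=3\int_0^\infty S_\tau(x)\,d\tau$. Using the first family for $\tau\le n^{-1/2}$ and the second for larger $\tau$ proves \eqref{eq:abs}.

Now apply Lemma~\ref{lm:regret} to the functions $\bar a_t-a_t$. For predictable points $x_t$ and all $x$,
\[
\sum_t(a_t-\bar a_t)(x)\le\sum_t(a_t-\bar a_t)(x_t)+\eta\sum_t|a_t(x)|+\eta A(x)+\mathcal R .
\]
The first sum on the right has mean zero. Hence $\E U$ is at most $\mathcal R$ plus $2\eta$ times the left side of \eqref{eq:abs}.
\end{proof}

\subsection{The SA Approach: Multilevel Stochastic Approximation}

Define the precisions
\begin{equation}\label{eq:levels}
\delta_0=\max\Big\{\frac\e4,\frac{MR}{\sqrt n}\Big\},\qquad\delta_j=2^{-j}\delta_0,\qquad J=\Big\lceil\log_2\frac{4\delta_0}{\e}\Big\rceil .
\end{equation}
Stage $j$ of Algorithm~\ref{alg} produces a list $\mathcal Z_j$ of query points. Once this list is known, we write
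\[
g^j(\xi)=g_{\delta_j}(z,\xi),\qquad z\text{ drawn afresh and uniformly from }\mathcal Z_j,
\]
and we put $g^{-1}=0$. Stage $k$ uses $g^{k-1}$ as a control variate and estimates its mean by a telescoping sum. With $\Lambda=c_3\log^3(2/\e)$ for a large $c_3$, the sample sizes are
\[
T_0=\lceil2/\delta_0^2\rceil,\qquad N_{kj}=\lceil\Lambda2^{-j}/\delta_k^2\rceil,\qquad T_k=N_{kk}\quad(k\ge1).
\]

\begin{algorithm}[ht]
\caption{Multilevel Stochastic Approximation ($M=R=1$)}\label{alg}
\begin{algorithmic}[1]
\State Run $T_0$ steps of dual averaging with $\lambda=\sqrt{2/T_0}$, using $\delta_0$-subgradients of fresh samples. Let $\mathcal Z_0$ be the list of its query points.
\For{$k=1,\dots,J$}
\State For $j=0,\dots,k-1$, let $\hat v_j$ be the average of $g^j(\xi)-g^{j-1}(\xi)$ over $N_{kj}$ fresh samples.
\State $\hat\mu\gets\hat v_0+\dots+\hat v_{k-1}$
\For{$t=1,\dots,T_k$}
\State Compute $x_t$ by \eqref{eq:centroid} from $a_1,\dots,a_{t-1}$, with $\eta=1/2000$ and $G=2J+1$.
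\State Draw $\xi_t$ and set $a_t(x)=\la g_{\delta_k}(x_t,\xi_t)-g^{k-1}(\xi_t)+\hat\mu,\ x-x_t\ra$.
\EndFor
\State $\mathcal Z_k\gets(x_1,\dots,x_{T_k})$
\EndFor
\Ensure the average $\hat x$ of the points of $\mathcal Z_J$
\end{algorithmic}
\end{algorithm}

The centroids \eqref{eq:centroid} require no oracle calls, and we do not count the arithmetic spent on them. In Section~\ref{sec:wb}, where all operations are counted, a cheaper rule replaces them.

\begin{theorem}\label{th:ml}
Let $0<\e\le MR$. Algorithm~\ref{alg} is one-pass and has accuracy $\e$. For $j=0,\dots,J$ it makes
\[
O\Big(2^{-j}\,\frac{M^2R^2}{\e^2}\log^3\frac{2MR}{\e}\Big)
\]
calls of precision $\delta_j$, and it makes no other calls. If a call of precision $\delta$ costs $\cost(\delta)$ and $\cost(\delta/2)\le2\cost(\delta)$, the total cost of the calls is $\widetilde O\big(M^2R^2\e^{-2}\,\cost(\delta_0)\big)$.
\end{theorem}

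\begin{proof}
Each sample is used in at most two consecutive calls. The counts follow by summing $N_{kj}$ over $k$, since $\delta_J>\e/8$. It remains to bound the error.

\emph{Step 1: certificates.}
Let $\E'$ denote expectation over a fresh $\xi$ and fresh draws from the lists, with the lists held fixed. For $z$ uniform on $\mathcal Z_j$ and $g^j=g_{\delta_j}(z,\xi)$, define
\[
\rho_j(x)=\E'\la g^j,z-x\ra,\qquad H_j=\delta_j+\sup_{x\in X}\{\rho_j(x)-\gap(x)\},
\]
\[
B_j(x)=f(x,\xi)-f(z,\xi)-\la g^j,x-z\ra+\delta_j\ \ge0 .
\]
We have $\E'B_j(x)=\gap(x)-\E'\gap(z)+\rho_j(x)+\delta_j$. Using this first at $x^*$ and then at a general $x$ gives
\begin{equation}\label{eq:cert}
0\le\E'\gap(z)\le H_j,\qquad\E'B_j(x)\le H_j+2\gap(x).
\end{equation}
If $g^j$ and $g^{j-1}$ are evaluated on the same $\xi$, the values of $f$ cancel:
\begin{equation}\label{eq:cancel}
\la g^j-g^{j-1},x-y\ra=B_{j-1}(x)-B_{j-1}(y)-B_j(x)+B_j(y),\qquad j\ge1 .
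\end{equation}
We prove by induction that $\E H_k\le4\delta_k$. By convexity and \eqref{eq:cert}, this gives $\E\gap(\hat x)\le4\delta_J\le\e$.

\emph{Step 2: stage $0$.}
Let $x_t$ be the query points, $g_t$ the answers and $\bar g_t$ their conditional means. By \eqref{eq:da}, $\sum_t\la g_t,x_t-x\ra\le\sqrt{2T_0}$. Applying \eqref{eq:da} to $w_t=\bar g_t-g_t$ gives predictable points $y_t$ with $\sum_t\la w_t,y_t-x\ra\le2\sqrt{2T_0}$ for all $x$. The sum $\sum_t\la w_t,x_t-y_t\ra$ has mean zero. Thus $\E\sup_x\rho_0(x)\le3\sqrt{2/T_0}\le3\delta_0$, and $\E H_0\le4\delta_0$.

From now on $k\ge1$. Then $\delta_0=n^{-1/2}$ and $n<16/\e^2$. Put $L=\log(2\Lambda/\e)$. The number $J$ and all logarithms coming from Lemmas~\ref{lm:regret} and~\ref{lm:dev} are $O(L)$. We can make $L^3/\Lambda$ as small as we wish by increasing $c_3$.

\emph{Step 3: the mean of the control variate.}
Let $\mu=\E'g^{k-1}$. We claim that there is a random variable $E\ge0$ with
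\begin{equation}\label{eq:mean}
|\la\hat\mu-\mu,x-x^*\ra|\le E+\tfrac18\gap(x)\quad\text{for all }x\in X,\qquad\E E\le\delta_k/2 .
\end{equation}
Write $\hat\mu-\mu=\sum_{j<k}\zeta_j$, where $\zeta_j=\hat v_j-\E'(g^j-g^{j-1})$. For $j=0$, applying \eqref{eq:da} to the centered summands with either sign, as in Step 2, gives
\[
\E\sup_x|\la\zeta_0,x-x^*\ra|\le4\sqrt{2/N_{k0}}=O(\delta_k/\sqrt\Lambda).
\]
For $1\le j<k$, relations \eqref{eq:cert} and \eqref{eq:cancel} give
\[
\E'|\la g^j-g^{j-1},x-x^*\ra|\le2H_j+2H_{j-1}+4\gap(x).
\]
Conditionally on the earlier stages, apply Lemma~\ref{lm:dev} to the $N_{kj}$ independent copies of $\la g^j-g^{j-1},x-x^*\ra$, and also to their negatives, with $\eta_j=2^{j-k}/(2000J)$. The two suprema $U_j^\pm$ are non-negative, as one sees by taking $x=x^*$. Hence
\[
|\la\zeta_j,x-x^*\ra|\le19\eta_j\big(2H_j+2H_{j-1}+4\gap(x)\big)+(U_j^++U_j^-)/N_{kj}.
\]
We sum over $j$. The coefficient of $\gap(x)$ is $76\sum_j\eta_j\le1/8$. By the induction hypothesis, the terms with $H$ have total expectation at most $\sum_j19\eta_j\cdot24\delta_j\le0.23\,\delta_k$. Finally, since $\sqrt n\,2^k\delta_k=1$,
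\[
\sum_j\frac{\E(U_j^++U_j^-)}{N_{kj}}
=O\Big(\sum_j\frac{\sqrt nL\,J2^{k-j}}{\Lambda2^{-j}\delta_k^{-2}}\Big)=O\Big(\frac{L^3\delta_k}{\Lambda}\Big).
\]
For large $c_3$ this proves \eqref{eq:mean}.

\emph{Step 4: the new certificate.}
Let $T=T_k$. The functions $a_t$ of stage $k$ have slope at most $2k+1\le G$ and satisfy $a_t(x_t)=0$. Lemma~\ref{lm:regret} gives
\begin{equation}\label{eq:onlyuse}
-\sum_ta_t(x)\le\eta\sum_t|a_t(x)|+\mathcal R .
\end{equation}
With $A$ and $U$ from Lemma~\ref{lm:dev}, it follows that $-\sum_t\bar a_t(x)\le19\eta A(x)+U+\mathcal R$. Moreover,
\[
-\frac1T\sum_t\bar a_t(x)=\rho_k(x)+\frac1T\sum_t\la\hat\mu-\mu,x_t-x\ra .
\]
By \eqref{eq:cert}, $\frac1T\sum_t\gap(x_t)\le H_k$. So \eqref{eq:mean} yields
\begin{equation}\label{eq:errterm}
\frac1T\sum_t|\la\hat\mu-\mu,x_t-x\ra|\le2E+\tfrac18\big(H_k+\gap(x)\big).
\end{equation}

Next, $A(x)/T=\E'|\la g^k-g^{k-1}+\hat\mu,x-z\ra|$, where $z\in\mathcal Z_k$ is the point at which $g^k$ is evaluated. This point is independent of $B_{k-1}$, and $B_k(z)=\delta_k$. By \eqref{eq:cert} and \eqref{eq:cancel},
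\[
\E'|\la g^k-g^{k-1},x-z\ra|\le3H_k+2H_{k-1}+4\gap(x)+\delta_k .
\]
For fixed $y$ we have $\la\mu,x-y\ra=\gap(x)-\gap(y)-\E'B_{k-1}(x)+\E'B_{k-1}(y)$. Hence
\[
\E'|\la\mu,x-z\ra|\le3H_k+2H_{k-1}+3\gap(x).
\]
Adding these two bounds and \eqref{eq:errterm}, we get
\[
A(x)/T\le7H_k+4H_{k-1}+8\gap(x)+\delta_k+2E .
\]
As $19\eta<0.01$, we conclude that for all $x\in X$
\[
\rho_k(x)\le\gap(x)+0.2H_k+0.04H_{k-1}+0.01\delta_k+2.02E+(U+\mathcal R)/T .
\]
Since $T\ge\Lambda\sqrt n/\delta_k$, the last term has expectation $O(L^2\delta_k/\Lambda)\le\delta_k/2$. The variable $H_k$ is bounded, so by its definition
\[
0.8\,\E H_k\le(1+0.32+0.01+1.01+0.5)\,\delta_k=2.84\,\delta_k .
\]
Thus $\E H_k\le4\delta_k$, which completes the induction.
\end{proof}

\subsection{A Lower Bound on the Precision}

Both of our lower bounds reduce to the following testing problem. Let $\sigma$ be uniform on $\{\pm1\}^D$, and let $0<b\le1/4$. Given $\sigma$, the samples are independent. Each has a visible uniform index $i\in\{1,\dots,D\}$ and a hidden sign $s$ with $\PP(s=1\mid i)=\frac12+\sigma_ib$.

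An observer adaptively chooses samples to observe. Given the past and all the signs, an observation has density $p_s$, where $s$ is the sign of the chosen sample. The pair $p_\pm$ may depend on the past, but not on $\sigma$. The \emph{weight} of the observation is $\int(\sqrt{p_+}-\sqrt{p_-})^2$. In particular, revealing a sign has weight $2$.

\begin{lemma}\label{lm:test}
If the total weight never exceeds $c_4D/b^2$, then every estimate of $\sigma$ has at least $3D/8$ wrong coordinates in expectation.
\end{lemma}

\begin{proof}
This is Assouad's argument. Let $P_\sigma$ be the law of all observations, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. The likelihood factorizes over the samples. So flipping $\sigma_i$ changes only the posteriors of signs with index $i$, and it multiplies their odds by $\big(\frac{1+2b}{1-2b}\big)^{\pm2}$.

The two posterior probabilities $\pi,\pi'$ of $s=1$ therefore satisfy $|\pi-\pi'|=O(b)\min\{\pi',1-\pi'\}$. The Kullback--Leibler divergence between the two laws of the next observation is at most
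\[
\int\frac{(\pi-\pi')^2(p_+-p_-)^2}{\pi'p_++(1-\pi')p_-}
\le O(b^2)\int\frac{(p_+-p_-)^2}{p_++p_-}\le O(b^2)\int(\sqrt{p_+}-\sqrt{p_-})^2 .
\]
By the chain rule, $\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})=O(c_4D)$. For small $c_4$, Pinsker's inequality shows that the total variation distance between $P_\sigma$ and $P_{\sigma^i}$ is at most $1/4$ on average over $i$. The average error probability is thus at least $\frac12(1-\frac14)$.
\end{proof}

\begin{theorem}\label{th:prec}
Let $X$ be the Euclidean ball of radius $R$ in $\R^n$, and let $\e\le MR/8$. Consider a method that has accuracy $\e$ for all convex $M$-Lipschitz losses and all inexact oracles. In the worst case it makes $\Omega(M^2R^2/\e^2)$ calls with $\delta\le23\max\{\e,MR/\sqrt n\}$.
\end{theorem}

\begin{proof}
Put $D=\min\{n,\lfloor1/(64\e^2)\rfloor\}$, $r=D^{-1/2}$ and $b=2\e/r\le1/4$. The sample $(i,s)$ has loss $|x_i-sr|$. For $\delta\ge2r$ the oracle returns $\operatorname{sign}(x_i)e_i$, which is a $\delta$-subgradient and does not depend on $s$. For smaller $\delta$ it returns an exact subgradient, and we reveal $s$.

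The risk is minimized at $r\sigma\in X$. Each coordinate with $\sigma_ix_i\le0$ adds at least $2br/D=4\e/D$ to $\gap(x)$. By Lemma~\ref{lm:test}, the expected error averaged over $\sigma$ is at least $3\e/2$, unless the method makes more than $c_4D/(2b^2)=c_4/(8\e^2)$ calls with $\delta<2r$. Finally, $2r\le23\max\{\e,n^{-1/2}\}$.
\end{proof}

\section{Strongly Convex Optimization Problem with a Dual Oracle}\label{sec:strong}

In this section $f(\cdot,\xi)$ is $M$-Lipschitz and $\gamma$-strongly convex on $X$ in the Euclidean norm. In particular, $X$ has diameter at most $2M/\gamma$. Recall that $m=M^2/(\gamma\e)$.

\subsection{The SA Approach}

\begin{theorem}\label{th:dualup}
For $m\ge2$ there is a one-pass method of accuracy $\e$ that makes
\[
\widetilde O\big(\min\{m^{3/2},\,n^{1/4}m^{5/4},\,nm\}\big)
\]
calls to the dual oracle.
\end{theorem}

\begin{proof}
Fix $x\in X$ and $\xi$. The function $u\mapsto f^*(u,\xi)-\la u,x\ra$ is convex and has a $1/\gamma$-Lipschitz gradient. Its minimum over $|u|\le M$ is $-f(x,\xi)$, and every $\delta$-minimizer in this ball is a $\delta$-subgradient at $x$. The fast gradient method \cite{NesBook} finds one in $O(1+M/\sqrt{\gamma\delta})$ dual calls. The center of gravity method \cite{NY} finds one in $O(n\log(2+M^2/(\gamma\delta)))$ calls. Either procedure is an inexact oracle.

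We now restart Algorithm~\ref{alg}. Suppose that we know $y\in X$ with $|y-x^*|\le R$; initially $R=2M/\gamma$. Run the algorithm on $X\cap\{|x-y|\le R\}$ with $d(x)=\frac12|x-y|^2$ and target accuracy $\e'=\gamma R^2/216$. By strong convexity and Markov's inequality, the output is within $R/6$ of $x^*$ with probability at least $2/3$.

Repeat this $O(\log m)$ times, and select an output that has more than half of the outputs within distance $R/3$ (any output if there is none). Except with probability $(2m)^{-3}$, the selected point is within $R/2$ of $x^*$. We halve $R$ in this way until $R\le\sqrt{\e/\gamma}$, and then make one last run with $\e'=\e/2$. Some halving fails with probability at most $1/(4m)$, and $\gap\le2m\e$ on $X$. So the accuracy is $\e$.

In every run $R\ge\frac12\sqrt{\e/\gamma}$ and $\e'\ge\gamma R^2/216$. Therefore $M^2R^2/\e'^2=O(m)$, and by \eqref{eq:levels}
\[
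\frac{M^2}{\gamma\delta_0}=O\big(\min\{m,\sqrt{nm}\}\big).
\]
By Theorem~\ref{th:ml}, a run costs $\widetilde O(m\min\{m^{1/2},(nm)^{1/4}\})$ dual calls with the first inner method, and $\widetilde O(nm)$ with the second.
\end{proof}

\subsection{A Lower Bound for the SA and the SAA}

We use losses that resemble those of Theorem~\ref{th:prec}, but we hide the position of each kink. It will depend on whether a random linear system is solvable, and each dual call will reveal just one product with the Gram matrix of that system.

\begin{theorem}\label{th:duallow}
There is an absolute constant $m_0$ such that the following holds for all $n\ge1$ and all $M,\gamma,\e$ with $m\ge m_0$. For some set $X\subset\R^n$, which is a Euclidean ball in a subspace, every method of accuracy $\e$ makes in the worst case
\[
\Omega\Big(\frac{\min\{m^{3/2},\,n^{1/4}m^{5/4},\,nm\}}{\log^2m}\Big)
\]
calls to the dual oracle.
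\end{theorem}

\begin{proof}
Rescaling $x$ and $f$ changes $M$ and $\gamma$ arbitrarily and preserves $m$. So it suffices to construct problems for which $M$ and $\gamma$ are absolute constants, and then $\e=\Theta(1/m)$. Let $\ell=\lceil c_5\log m\rceil$ with $c_5$ large.

If $n\le2\ell^2$, we only need the bound $\Omega(m)$. It follows from Lemma~\ref{lm:test} with $D=1$, $b=2\sqrt\e$ and the loss $\frac12(x-s)^2$ on $[-1,1]$. Assume now that $n>2\ell^2$, and set
\[
D=\Big\lfloor\min\Big\{\frac n2,\frac{10^{-5}}{\e}\Big\}\Big\rfloor,\quad
r=\sqrt{\frac{2\e}D},\quad b=40Dr,\quad
k=\Big\lfloor\min\Big\{\frac n2,\frac1{\sqrt r}\Big\}\Big\rfloor,\quad\theta=\frac{4rk^2}{\ell}.
\]
For large $m$ we have $D\ge1000$, $k\ge\ell^2$, $b\le1/4$ and $\theta\le1$. Moreover,
\begin{equation}\label{eq:params}
br=80\e,\qquad D/b^2=\Theta(m),\qquad k=\Theta\big(\min\{m^{1/2},(nm)^{1/4},n\}\big).
\end{equation}
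We work in $\R^D\times\R^k\subset\R^n$, with primal variables $(x,z)$ and dual variables $v=(u,w)$.

\emph{Step 1: the hidden matrix.}
Given $(i,s)$ as in Lemma~\ref{lm:test}, let $Z=[\,y\ \ Y\,]$ be a standard Gaussian matrix with $k+s\ell$ rows and $k+1$ columns, where $y$ is the first column. Let $Y^+$ be the pseudoinverse of $Y$, and put
\[
S=\theta k^{-2}\operatorname{dist}(y,\operatorname{range}Y)^2 .
\]
If $s=-1$, then $S=0$ almost surely. If $s=1$, then $S$ has the law of $(4r/\ell)\chi^2_\ell$. In both cases $|Y^+y|^2$ has the law of a ratio $\chi^2_{\min\{k,k+s\ell\}}/\chi^2_{\ell+1}$ of independent variables; this is Hotelling's distribution \cite[Section 3.2]{Muirhead}.

Call $Z$ \emph{good} if its operator norm is at most $4\sqrt k$, if $|Y^+y|^2\le k/8$, and if $S\in[2r,8r]$ when $s=1$. By the standard tail bounds for Gaussian matrices and $\chi^2$ variables, $Z$ is good with probability at least $1-e^{-c\ell}\ge1-m^{-3}$. A \emph{hard sample} is a triple $(i,s,Z)$ in which $Z$, given $(i,s)$, is conditioned to be good.

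\emph{Step 2: the losses.}
For a hard sample define the convex function
\[
Q(u,w)=\frac\theta{2k}\Big|\frac{1+u_i}{\sqrt k}\,y+Yw\Big|^2+\frac12\Big(|u_i|-\frac14\Big)_+^2+\frac12\sum_{j\ne i}u_j^2 .
\]
Its gradient is $O(1)$-Lipschitz, and both $Q$ and $\nabla Q$ are $O(1)$ on $\{|v|\le3\}$. Fix a smooth cutoff $\psi$ that equals $1$ for $|v|\le2$ and $0$ for $|v|\ge3$. For a large absolute constant $\lambda$, put
\[
\phi(v)=\lambda(|v|-1)_+^2+\psi(v)Q(v).
\]
On $\{|v|\le2\}$ both terms are convex. On $\{|v|\ge2\}$ the Hessian of the first term is at least $\lambda I$, which dominates the Hessian of the second. So $\phi$ is convex, and its gradient is $O(1)$-Lipschitz.

Let $X$ be the ball of radius $6\lambda$ about the origin. The loss $f$ of the hard sample is the restriction to $X$ of the conjugate of $\phi$. It is $\Omega(1)$-strongly convex. For large $\lambda$ we have $\nabla\phi(v)\in X$ if and only if $|v|\le4$. Hence $f$ is $4$-Lipschitz, and the dual oracle behaves as follows.
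\begin{itemize}
\item For $|v|\le4$ it returns $\phi(v)$ and $\nabla\phi(v)$. These can be computed from $i$ and one product of $Z^\top Z$ with a known vector.
\item For $|v|>4$ the maximizer is $6\lambda v/|v|=\nabla\phi(4v/|v|)$, because $v-4v/|v|$ is an outer normal to $X$ there. The value is $6\lambda|v|-15\lambda$. Neither depends on the sample.
\end{itemize}
With probability $1/2$ the sample is hard. Otherwise it has the fixed loss $4|z|+\frac12|(x,z)|^2$. We tell the method which case occurs, and also the index $i$. Since hard losses are $4$-Lipschitz, $F(x,z)\ge F(x,0)$.

\emph{Step 3: the risk.}
Let $\varphi_S$ be the conjugate of the function
\[
h_S(t)=\tfrac S2(1+t)^2+\tfrac12\big(|t|-\tfrac14\big)_+^2,\qquad t\in\R .
\]
Suppose that $|x|\le1/8$. The equation $h_S'(u_i)=x_i$ has a solution with $|u_i|\le0.4$. Take $u_j=x_j$ for $j\ne i$, and $w=-(1+u_i)Y^+y/\sqrt k$. Then $\nabla Q(v)=(x,0)$ and $|v|^2\le0.16+\frac1{64}+\frac14<1$. Since $\phi=Q$ on the unit ball, $v$ is a subgradient of $f$ at $(x,0)$, and
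\[
f(x,0)=\varphi_S(x_i)+\frac12\sum_{j\ne i}x_j^2 .
\]
Consequently, for $|x|\le1/8$,
\begin{equation}\label{eq:sep}
F(x,0)=\frac1{2D}\sum_{i=1}^D\Phi_i(x_i),\qquad\Phi_i(t)=\E[\varphi_S(t)\mid i]+\big(D-\tfrac12\big)t^2 .
\end{equation}

Let $0<t<r$. Then $\varphi_0'(t)=\frac14+t$, while for $S\in[2r,8r]$
\[
\varphi_S'(t)=-\frac14+\frac{t-3S/4}{1+S}.
\]
It follows that $|\Phi_i'(t)+\sigma_ib/2|\le(2D+8)r\le b/4$. So $\sigma_i\Phi_i'\le-b/4$ on $(0,r)$.

Put $\hat\sigma_i=1$ if $x_i>r/2$, and $\hat\sigma_i=-1$ otherwise. We claim that on all of $X$
\begin{equation}\label{eq:wrong}
\gap(x,z)\ge\frac{5\e}D\,\#\{i:\hat\sigma_i\ne\sigma_i\}.
\end{equation}
If $|x|\le1/16$, replace each wrong coordinate by $r$ when $\sigma_i=1$, and by $0$ when $\sigma_i=-1$. The new point has norm at most $\frac1{16}+\sqrt{2\e}\le\frac18$. By convexity, each replacement lowers $\Phi_i$ by at least $br/8=10\e$. So \eqref{eq:sep} gives \eqref{eq:wrong}.

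If $|x|>1/16$, use the subgradients at the origin found above. Their $x$-parts are $u_ie_i$ with $|u_i|\le0.4$. Hence
\[
F(x,0)-F(0,0)\ge\frac{|x|^2}4-\frac{0.2\,|x|}{\sqrt D}\ge2^{-11}\ge5\e ,
\]
and \eqref{eq:wrong} holds again.

\emph{Step 4: the information in a dual call.}
Consider a method that makes at most $N\le m^2$ calls. Drop the conditioning on good matrices and answer the calls by the formulas of Step 2. This changes the law of the output by at most $Nm^{-3}\le1/8$ in total variation.

Let $Z$ have $\nu$ rows. Choose an orthonormal basis whose first vector is parallel to the first query. In this basis the Bartlett decomposition \cite[Section 3.2]{Muirhead} reads
\[
Z^\top Z=\begin{pmatrix}V&\sqrt V\,g^\top\\ \sqrt V\,g&gg^\top+Z'^\top Z'\end{pmatrix}.
\]
Here $V\sim\chi^2_\nu$, the vector $g$ is standard Gaussian, and $Z'$ is standard Gaussian with one row and one column fewer. The three are independent. The first answer is determined by $(V,g)$, and the law of $g$ does not depend on $\nu$. Each later product with $Z^\top Z$ can be computed from $(V,g)$ and one product with $Z'^\top Z'$.

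By induction, the first $\lfloor k/2\rfloor$ calls to a sample can be simulated from private randomness and one observation per call. Given $s$, these observations are independent, and the $t$-th has law $\chi^2_{k+s\ell-t+1}$. If the sample is queried further, we reveal $s$, and the simulator draws the remaining matrix itself.

For $\nu\ge k/2$, the Hellinger affinity of $\chi^2_{\nu+\ell}$ and $\chi^2_{\nu-\ell}$ is
\[
\frac{\Gamma(\nu/2)}{\sqrt{\Gamma((\nu+\ell)/2)\,\Gamma((\nu-\ell)/2)}}\ge1-O(\ell^2/k),
\]
because $(\log\Gamma)''(t)\le2/t$ for $t\ge1$. So each of these observations has weight $O(\ell^2/k)$. At most $2N/k$ signs are revealed. The total weight is therefore $O(N\ell^2/k)$.

Suppose that $N\le c_6kD/(b^2\ell^2)$ for a small $c_6$. By \eqref{eq:params}, this threshold is less than $m^2$ and has the order stated in the theorem. By Lemma~\ref{lm:test}, the expected fraction of wrong coordinates in the original problem is at least $\frac38-\frac18=\frac14$. By \eqref{eq:wrong}, the expected error is then at least $5\e/4$ for some $\sigma$, so the method does not have accuracy $\e$.
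\end{proof}

\subsection{Comparison of the SA and the SAA}

Table~\ref{tab:dual} collects the bounds. Its first two rows restate the results of \cite{Dv} for regularized barycenters. There $M^2$ is of order $n\|C\|_\infty^2$, an $O(n^2)$ iteration on one measure is counted as one call, and $\kappa$ is the smallest positive eigenvalue of the dual Hessian at the solution. The parameter $\kappa$ appears because that analysis asks for gradients that are accurate in norm, which $\delta$-subgradients avoid.

\begin{table}[ht]
\centering
\caption{Number of dual calls, up to logarithmic factors, with $m=M^2/(\gamma\e)$.}\label{tab:dual}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Source}&\textbf{Dual calls}\\
\midrule
Gradient descent with accelerated Sinkhorn (SA)&\cite{Dv}&$m^{3/2}/\sqrt{\kappa\e}$\\
Accelerated Bregman projections (SAA)&\cite{Dv}&$m^2$\\
Gradient descent with $\e$-subgradients (SA)&standard&$\min\{m^{3/2},nm\}$\\
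Restarted Algorithm~\ref{alg} (SA)&Theorem~\ref{th:dualup}&$\min\{m^{3/2},n^{1/4}m^{5/4},nm\}$\\
\midrule
Lower bound for all methods, general losses&Theorem~\ref{th:duallow}&$\min\{m^{3/2},n^{1/4}m^{5/4},nm\}$\\
\bottomrule
\end{tabular}
\end{table}

Ordinary stochastic gradient descent with a suitable inner solver is thus optimal, up to logarithms, for $m\le n$ and for $m\ge n^3$. In between, its bound exceeds the optimum by a factor of up to $n^{1/4}$. In no regime does revisiting samples save more than a polylogarithmic factor in the worst case.

The hard losses are not transport distances, so Theorem~\ref{th:duallow} is not a lower bound for barycenters. It shows that a better bound for them must use more than Lipschitz continuity, strong convexity and a cheap conjugate.

\section{Fr\'echet Mean with respect to Optimal Transport}\label{sec:wb}

Problem \eqref{eq:wb} has such additional structure: all losses share one cost matrix. The calls in line 3 of Algorithm~\ref{alg} do not depend on each other's answers, so they can be processed together.

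In this section we count exact operations on real numbers at unit cost, including comparisons, $\exp$ and $\log$. Drawing a measure costs $O(n)$. Let $n\ge2$, $C\in\R_+^{n\times n}$ and $\|C\|_\infty=\max_{ij}C_{ij}$.

\subsection{Inexact Subgradients of Optimal Transport}

The iteration count in the next lemma is known \cite{JST,AJJST}. We give a proof because we need the matrices to be independent of the measures.

\begin{lemma}\label{lm:ot}
Let $\|C\|_\infty\le1$ and $0<\delta\le1$. A $\delta$-subgradient $g$ of $W(\cdot,q)$ at $p$, with $\|g\|_\infty\le1$, can be computed deterministically in $\widetilde O(1/\delta)$ steps. Each step consists of $O(n)$ operations and one product of an $n\times n$ matrix with a vector. The sequence of matrices depends only on $C$ and $\delta$, and each can be formed in $O(n^2)$ operations.
\end{lemma}

\begin{proof}
Put $A\pi=(\pi\one,\pi^\top\one)$ and $b=(p,q)$. Since $W$ is $1$-Lipschitz in each argument in the $\ell_1$-norm,
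\[
W(p,q)=\min_{\pi\in\Delta_{n^2}}\max_{y\in[-1,1]^{2n}}\mathcal L(\pi,y),\qquad
\mathcal L(\pi,y)=\la C,\pi\ra+\la y,A\pi-b\ra .
\]
Suppose that $\min_\pi\mathcal L(\pi,\bar y)\ge W(p,q)-\delta$. Then the first $n$ coordinates of $-\bar y$ form a $\delta$-subgradient, because $\min_\pi\mathcal L(\pi,\bar y)$, as a function of $p$, is an affine minorant of $W(\cdot,q)$.

Let $\tau=1/32$ and $h(\pi,y)=\la\pi,\log\pi\ra+\frac\tau2\la A\pi,y^2\ra$. Completing squares shows that the second derivative of $h$ in a direction $(\dot\pi,\dot y)$ is at least $(1-2\tau)\sum_{ij}\dot\pi_{ij}^2/\pi_{ij}$. So $h$ is convex on the feasible set, and its Bregman divergence $D_h$ is non-negative.

Let $\mathcal G(\pi,y)=(C+A^\top y,\ b-A\pi)$. The proximal step from $z=(\pi,y)$ asks for $z^+$ such that
\begin{equation}\label{eq:vi}
\la\tau\mathcal G(z^+)+\nabla h(z^+)-\nabla h(z),\ z'-z^+\ra\ge0\quad\text{for all feasible }z' .
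\end{equation}
With $\operatorname{clip}$ denoting truncation to $[-1,1]$, this means
\[
\pi^+\propto\pi\odot\exp\Big(-\tau C-\tau A^\top\big(y^++\tfrac12(y^+)^2-\tfrac12y^2\big)\Big),\qquad
y^+=\operatorname{clip}\Big(\one+\frac{(A\pi)\odot y-b}{A\pi^+}\Big).
\]
In the sup-norm, the first formula makes $\log(A\pi^+)$ an $8\tau$-Lipschitz function of $y^+$. The second makes $y^+$ a $2$-Lipschitz function of $\log(A\pi^+)$. Alternating them is therefore a contraction with factor $1/2$. After $O(\log(2/\delta))$ alternations ending with the first formula, the left side of \eqref{eq:vi} is at least $-\tau\delta/2$ for all feasible $z'$.

Make $T$ such steps from $z_0$, which consists of the uniform $\pi$ and $y=0$. The three-point identity for $D_h$ shows that the averaged iterates satisfy
\[
\mathcal L(\bar\pi,y')-\mathcal L(\pi',\bar y)=\frac1T\sum_{t=1}^T\la\mathcal G(z_t),z_t-z'\ra
\le\frac{D_h(z',z_0)}{\tau T}+\frac\delta2\le\frac{2\log n+\tau}{\tau T}+\frac\delta2 .
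\]
So $T=O(\delta^{-1}\log n)$ suffices. Throughout step $t$, the plan is a row and column scaling of $K_t=\exp(-\tau tC)$. We store only the scalings. Then $A\pi^+$ takes one product with $K_t$ and one with $K_t^\top$.
\end{proof}

\subsection{The Total Complexity of the WB Problem}

We use the following result of Lotti and Romani \cite{LR}. For every $\alpha>0$ there is an integer $r\ge1$ such that an $n\times n$ matrix can be multiplied by an $n\times n^r$ matrix in $O(n^{r+1+\alpha})$ arithmetic operations.

\begin{theorem}\label{th:wb}
For every fixed $\alpha>0$ there is a constant $c(\alpha)$ with the following property. For every $C\in\R_+^{n\times n}$, every distribution of $q\in\Delta_n$ and every $0<\e\le\|C\|_\infty/2$, problem \eqref{eq:wb} can be solved to expected accuracy $\e$ in
\[
\widetilde O\Big(\frac{n^{3/2+\alpha}\|C\|_\infty^2}{\e^2}+\frac{n^{c(\alpha)}\|C\|_\infty}{\e}\Big)
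\]
unit-cost real operations.
\end{theorem}

\begin{proof}
Assume $\|C\|_\infty=1$. Use the $\ell_1$-norm and $d(p)=\log n+\la p,\log p\ra$, so that $M=1$ and $R^2=\log n$. For $\delta\ge n^{-2}$, the oracle is that of Lemma~\ref{lm:ot}. For $\delta<n^{-2}$, it solves the transport problem exactly in $\widetilde O(n^3)$ operations \cite{Orlin}. From the optimal column potentials $v$ it forms $u_i=\min_j(C_{ij}-v_j)$, and it returns $u$ shifted into $[-1,1]^n$. In either case one call costs $n^{O(1)}$.

The proof of Theorem~\ref{th:ml} uses the rule in line 6 only through \eqref{eq:onlyuse}. We replace that rule by the online Newton step \cite{HAK}. Let $\beta=\eta/(2G)$ and $P_t=I+\beta\sum_{s\le t}\nabla a_s\nabla a_s^\top$. Let $x_{t+1}$ be the projection of $x_t-P_t^{-1}\nabla a_t$ onto $X$ in the norm defined by $P_t$. Telescoping the squared distances to $x$ gives
\[
-2\sum_ta_t(x)\le|x_1-x|^2+\beta\sum_ta_t(x)^2+\beta^{-1}\log\det P_T .
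\]
As $|a_t(x)|\le3G$, this is \eqref{eq:onlyuse} with $\mathcal R=\widetilde O(n)$. Each projection is a convex quadratic program over a simplex. Solving it to an inverse polynomial precision takes $\widetilde O(n^{O(1)})$ operations and adds $O(1)$ to $\mathcal R$.

We increase $T_k$ to a suitable $\widetilde O(n/\delta_k)$. Then $(U+\mathcal R)/T_k$ still has expectation at most $\delta_k/2$, and the proof of accuracy is unchanged. Stage $0$ and all the inner loops, with their oracle calls, cost $\widetilde O(n^{O(1)}/\e)$.

It remains to count the calls in line 3. There are $\widetilde O(2^{-j}/\e^2)$ of them at precision $\delta_j=2^{-j}R/\sqrt n$. If $\delta_j<n^{-2}$, then $2^{-j}=O(n^{-3/2})$, and the exact solver uses $\widetilde O(n^{3/2}/\e^2)$ operations on this level.

If $\delta_j\ge n^{-2}$, split the calls of each stage into groups of $n^r$. Run Lemma~\ref{lm:ot} on a whole group at once, so that each step is one rectangular matrix product. The answers are the same as for separate calls. The cost per call is $\widetilde O(n^{1+\alpha}/\delta_j)$, so this level costs
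\[
\widetilde O\Big(\frac{2^{-j}}{\e^2}\cdot n^{1+\alpha}\,2^j\sqrt n\Big)=\widetilde O\Big(\frac{n^{3/2+\alpha}}{\e^2}\Big).
\]
There are $O(J^2)$ incomplete groups, and each costs $n^{r+O(1)}$. Summing over the levels finishes the proof.
\end{proof}

\subsection{Comparison of the Bounds for the WB Problem}

\begin{table}[ht]
\centering
\caption{Operations for problem \eqref{eq:wb} with $\|C\|_\infty=1$, up to logarithmic factors.}\label{tab:wb}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Source}&\textbf{Complexity}\\
\midrule
Stochastic mirror descent (SA)&\cite{Dv}&$n^3/\e^2$\\
Penalized mirror prox (SAA)&\cite{Dv}&$n^{5/2}/\e^5$\\
Stochastic mirror descent with a fast OT solver&\cite{Dv,Brand}&$n^2/\e^2$\\
Multilevel method with batched calls&Theorem~\ref{th:wb}&$n^{3/2+\alpha}/\e^2+n^{c(\alpha)}/\e$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:wb} compares the results. Batching Lemma~\ref{lm:ot} at precision $\e$ would cost $\widetilde O(n^{1+\alpha}/\e)$ per measure, which is worse than $n^2$ once $\e\le1/n$. Theorem~\ref{th:ml} replaces this factor $1/\e$ by $\sqrt n$, however small $\e$ is.

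The entries of $K_t$ can be exponentially small in $1/\delta$, and fast matrix multiplication uses cancellation. The last row therefore relies on exact arithmetic. We do not know whether the coefficient of $\e^{-2}$ can be made polynomially smaller than $n^2$ in bit complexity at this precision.

\end{document}
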